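# Non-tight Gaussian limits of empirical processes indexed by sets

Claude

*Autonomous unpublished manuscript*

A countable class of sets is constructed whose empirical process can be coupled with its Gaussian limit at expected uniform distance $O(n^{-1/4})$, although no separable subspace carries that limit. The rate is exact: a countable class of sets which admits couplings with error $o_P(n^{-1/4})$ must be a Donsker class. Alexander (1987) excluded such limits for weighted empirical processes on pregaussian classes of sets. For a countable class of Borel sets, we show that they are excluded for all laws, subclasses and positive weights exactly when the class is universal Glivenko–Cantelli.

*AMS subject classifications.* 60F17, 60G15, 60B12.

*Key words and phrases.* Empirical process, Donsker class, Gaussian coupling, nonseparable limit, logistic distribution.

## 1. Introduction

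Let $X_1,X_2,\dots$ be independent with law $P$ on $(T,\mathscr B)$, and put
$$\nu_n(f):=n^{-1/2}\sum_{i\le n}\big(f(X_i)-P(f)\big).$$
The index $f$ runs over a countable class $\mathscr F\subset L^2(P)$, and $\|\cdot\|$ is the supremum norm over that class. Sets are identified with their indicators. Let $G_P$ be the centered Gaussian process with the covariance of $\nu_n$, and let $\rho_P(f,g)$ be the standard deviation of $f-g$. The class is *$P$-pregaussian* if $G_P$ has bounded, uniformly $\rho_P$-continuous paths. It is *$P$-Donsker* if, in addition, $\nu_n$ converges weakly to $G_P$ in $l^\infty(\mathscr F)$.

Regularity of the limit is thus written into the definition. Alexander (1987, Section 3) asked whether anything is lost by this. Might a weighted empirical process $\nu_n(C)/q(C)$, $C\in\mathscr C$, converge to a discontinuous limit, perhaps one carried by no separable subspace? His Lemma 3.2 and Proposition 3.3 show that it cannot, provided the unweighted class $\mathscr C$ is pregaussian, as Vapnik–Červonenkis (VC) classes are. We determine how far this conclusion extends.

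For classes of functions it fails trivially. If $P$ is the law of an i.i.d. standard normal sequence and $f_k(x)=x_k/(\log k)^{1/2}$, then $\nu_n$ has exactly the law of $G_P$, which is not tight. For sets there is no such shortcut. A discontinuity of $G_P$ involves sets of arbitrarily small probability, and on these $\nu_n$ is far from Gaussian.

Nevertheless there is a simple example. Let $U$ be uniform on $[-\frac12,\frac12]$, let $\xi_3,\xi_4,\dots$ be i.i.d. copies of a variable $\xi$, independent of $U$, and let $P$ be the law of $(U,\xi_3,\xi_4,\dots)$. Put
$$C_k:=[U\le \xi_k/\log k],\qquad C_\infty:=[U\le0],\qquad \mathscr C_\xi:=\{C_k:3\le k\le\infty\}.\tag{1.1}$$
Take $\xi$ to be standard logistic, so that $\mathbb P[\xi\ge s]=(1+e^s)^{-1}$. Then $G_P(C_k)-G_P(C_\infty)$ has upper limit $\sqrt2$.

The empirical process reaches the same value by a different mechanism. Given the $U_i$, a group of observations with $U_i>0$ lies in $C_k$ with probability about $k^{-\sum U_i}$. It does so for infinitely many $k$ when $\sum U_i\le1$, and the largest such group has about $(2n)^{1/2}$ members.

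We will show that this agreement extends to the whole process, with error $O(n^{-1/4})$. We will also show that no countable non-Donsker class of sets has error $o_P(n^{-1/4})$.

The equivalence of the Donsker property with an invariance principle, due to Dudley and Philipp (1983) and Dudley (1985), presupposes a pregaussian class. Coupling rates such as those of Berthet and Mason (2006) assume entropy bounds which already imply the Donsker property. Beyond Donsker classes, Gaussian approximations are known for the supremum of the process; see Csörgő, Csörgő, Horváth and Mason (1986) and Chernozhukov, Chetverikov and Kato (2014). We know of no earlier non-Donsker class of sets on which the process itself converges. By the lower bound $n^{-1/(2d)}$ of Beck (1985), our class even has a better coupling rate than the VC class of balls under the uniform law on $[0,1]^d$, $d\ge3$.

## 2. The main results

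We regard $\nu_n$ and $G_P$ as random elements of the Polish space $\mathbb R^{\mathscr F}$, and couplings refer to these laws. Following Lemma 3.2 of Alexander (1987), we say that $\nu_n$ *converges in the wide sense* if $\nu_n$ and $G_P$ are a.s. bounded and
$$E\varphi(\nu_n)\to E\varphi(G_P)$$
for every bounded continuous $\varphi$ on $l^\infty(\mathscr F)$ which is measurable for the completions of all these laws.

**THEOREM 2.1.** *Let $\xi$ be standard logistic. The following hold on $\mathscr C_\xi$.*

(i) *There are couplings with $E\|\nu_n-G_P\|\le Kn^{-1/4}$, where $K$ is a constant.*

(ii) *$\nu_n$ converges in the wide sense.*

(iii) *On a suitable probability space there are i.i.d. copies $Y_j$ of $G_P$ such that*
$$\Big\|\sum_{j\le n}(\delta_{X_j}-P-Y_j)\Big\|=o(n^{1/2})\quad a.s.$$

(iv) *Every separable subset of $l^\infty(\mathscr C_\xi)$ is null for the law of $G_P$. The class is neither $P$-pregaussian nor $P$-Donsker.*

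Thus the pregaussian hypothesis is needed in Alexander's answer to his question, even for $q\equiv1$. By (iii), it also cannot be removed from the definition of a functional Donsker class of sets. The next theorem is the matching lower bound.

**THEOREM 2.2.** *Let $\mathscr C$ be a countable class of measurable sets and $P$ any law. If there are couplings for which*
$$n^{1/4}\|\nu_n-G_P\|\to0\quad\text{in probability},\tag{2.1}$$
*then $\mathscr C$ is $P$-Donsker.*

Within the family (1.1), the logistic law is forced. We fix location and scale at their standard logistic values.

**THEOREM 2.3.** *Suppose $E\xi=0$ and $E|\xi_3-\xi_4|=2$. Then $\nu_n$ converges in the wide sense on $\mathscr C_\xi$ if and only if $\xi$ is standard logistic.*

## 3. Weighted empirical processes

We next identify a property of VC classes which rules out this behavior. Call $\mathscr F$ *finitely bracketed in probability* if for each $\varepsilon>0$ it has a finite partition into cells $\mathscr G$ satisfying
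$$P\Big[\sup_{f,g\in\mathscr G}|f-g|>\varepsilon\Big]<\varepsilon.\tag{3.1}$$
No bound on the number of cells is required.

**THEOREM 3.1.** *Let $\mathscr F\subset L^2(P)$ be countable and finitely bracketed in probability. If $\nu_n$ converges in the wide sense, then $\mathscr F$ is $P$-Donsker. This applies to every countable VC graph class of square integrable Borel functions on a Polish space with a.s. finite envelope.*

A class is *universal Glivenko–Cantelli* if the uniform law of large numbers holds on it for every $P$.

**COROLLARY 3.2.** *For a countable class $\mathscr C$ of Borel subsets of a Polish space, the following are equivalent.*

(i) *$\mathscr C$ is universal Glivenko–Cantelli.*

(ii) *For every law $P$, subclass $\mathscr D\subset\mathscr C$ and weight $q:\mathscr D\to(0,\infty)$, wide-sense convergence on $\{1_C/q(C):C\in\mathscr D\}$ implies that this class is $P$-Donsker.*

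## 4. Proofs for the example

Three standard facts are used below; see Ledoux and Talagrand (1991) and Theorem 2.1 of Alexander (1987).

- If $G_P$ is bounded with positive probability, then $\|G_P\|$ has all moments and $\mathscr F$ is $\rho_P$-totally bounded.
- Total boundedness and asymptotic equicontinuity, for $\rho_P$ or for the $L^2(P)$ distance, imply the Donsker property.
- On a class of sets, if $\|\nu_n\|$ is bounded in probability, then each of its moments is bounded in $n$. This follows from the bounded differences inequality.

For Theorem 2.1 we condition on the $U_i$, which makes the counts in the sets $C_k$ independent sums of Bernoulli variables. For logistic probabilities an exponential tilt is a translation of the $U_i$, so the tilted mean is almost linear in the tilt. This is a continuous counterpart of the representation of the discrete normal law by Bernoulli sums (Kemp, 1997). The following lemma turns such linearity into a coupling.

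**LEMMA 4.1.** *Let $S$ be a sum of $n$ independent nondegenerate Bernoulli variables, and let $m(\theta):=E(Se^{\theta S})/Ee^{\theta S}$. Let $v>0$, $R\ge2$ and $0\le D\le R/4$, and suppose*
$$|m(\theta)-m(0)-v\theta|\le D\quad\text{for }|\theta|\le2R/v.\tag{4.1}$$
*Then $S$ can be coupled with a normal $N(0,v)$ variable $N$ so that*
$$\mathbb P[|S-ES-N|>D+2]\le4e^{-R^2/(4v)}.$$

**PROOF.** Write $m_0=m(0)$, $\pi(j)=\mathbb P[S=j]$ and $I=\mathbb Z\cap[m_0-R,m_0+R]$. Since $m$ takes values in $[0,n]$, (4.1) gives $I\subset[0,n]$.

Every tilt of $\pi$ is the law of a Bernoulli sum. It is therefore log-concave, and each of its modes is within 1 of its mean (Darroch, 1964). For $j,j+1\in I$ put $\theta_j=\log(\pi(j)/\pi(j+1))$. Both $j$ and $j+1$ are modes of the tilt by $\theta_j$, so $m(\theta_j)\in[j,j+1]$. Monotonicity of $m$ and (4.1) force $|\theta_j|\le2R/v$. Hence
$$j-m_0-D\le v\theta_j\le j+1-m_0+D.\tag{4.2}$$

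Let $\pi_a$ be the law $N(a,v)$ rounded to the nearest integer. Comparing normal densities at $x$ and $x+1$ gives
$$j-a\le v\log\big(\pi_a(j)/\pi_a(j+1)\big)\le j+1-a.$$
By (4.2), $\pi_a/\pi$ is nondecreasing on $I$ for $a=m_0+D+1$, and nonincreasing for $a=m_0-D-1$. After all three laws are conditioned on $I$, the law $\pi$ lies stochastically between the other two.

Let $\bar I$ be the interval of reals which round into $I$. Shifting the mean of a normal law by $b$ moves the quantiles of its conditional law on $\bar I$ by at most $|b|$. Indeed, this operation is a shift of the conditioning interval by $-b$, followed by a translation by $b$. So the quantile coupling of $S$ given $S\in I$ with $m_0+N$ given $m_0+N\in\bar I$ has error at most $D+\frac32$.

Maximal couplings remove the two conditionings, at a cost in probability of $\mathbb P[S\notin I]+\mathbb P[m_0+N\notin\bar I]$. Integrating (4.1) and using Chernoff's bound at $\theta=\pm R/v$ bounds the first term by $2e^{-R^2/(4v)}$. The second is at most $2e^{-(R-1/2)^2/(2v)}\le2e^{-R^2/(4v)}$. □

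For any law of $\xi$, write $p(s)=\mathbb P[\xi\ge s]$ and $L=L_k=\log k$. Let $\alpha_n(u)=\nu_n([U\le u])$, $u\in\mathbb R$, and let $S_k$ be the number of observations in $C_k$. With $E_\xi$ denoting integration over an independent $\xi$,
$$\nu_n(C_k)=E_\xi\alpha_n(\xi/L)+n^{-1/2}\big(S_k-E(S_k\mid U_1,\dots,U_n)\big).\tag{4.3}$$
The $S_k$ are conditionally independent. Computing covariances, we may take $G_P(C_\infty)=B(0)$ and
$$G_P(C_k)=E_\xi B(\xi/L)+\sigma_kg_k,\qquad \sigma_k^2=\frac1L\int_{-L/2}^{L/2}p(1-p)\,ds.\tag{4.4}$$
Here $B$ is a Brownian bridge on $[-\frac12,\frac12]$, extended by zero, and the $g_k$ are i.i.d. standard normal and independent of $B$.

**PROOF OF THEOREM 2.1.** The letter $K$ denotes constants, and $\kappa$ is the logistic density. We have $\sigma_k^2=\tanh(L/4)/L\in[1/(4L),1/L]$, so $G_P$ is a.s. bounded.

(i) We may suppose $n$ large. By Komlós, Major and Tusnády (1975), we can choose $B$ with $E\|\alpha_n-B\|_\infty^2\le K(\log n)^2/n$. Put
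$$v_k=n\sigma_k^2,\qquad R_k=\begin{cases}4(n\log n)^{1/2},&k<n,\\4n^{1/2},&k\ge n,\end{cases}\qquad\tau=8R_k/n.$$
Given the $U_i$, the tilted mean of $S_k$ is $m_k(\theta)=\sum_ip(LU_i-\theta)$. Let $D$ be the supremum of $|m_k(\theta)-m_k(0)-v_k\theta|$ over all $k$ and $|\theta|\le2R_k/v_k$. In this range $|\theta|\le\tau L$. We claim that
$$ED^2\le Kn^{1/2}.\tag{4.5}$$

Separating the mean from the fluctuation gives
$$m_k(\theta)-m_k(0)=\frac nL\int_0^\theta a(s)\,ds+n^{1/2}E_\xi\Big[\alpha_n\Big(\frac{\xi+\theta}L\Big)-\alpha_n\Big(\frac\xi L\Big)\Big],\tag{4.6}$$
where $a(s)=\sinh(L/2)/(\cosh(L/2)+\cosh s)$. Note that $na(0)/L=v_k$. For $|s|\le\tau L$ and $\tau\le\frac14$,
$$|a(s)-a(0)|\le s^2e^{|s|-L/2}\le\tau^2L^2e^{-L/4}\le9\tau^2.$$
The first term in (4.6) is therefore within $9n\tau^3=o(1)$ of $v_k\theta$.

If $k<n$, the second term is bounded in absolute value by
$$n^{1/2}\|\alpha_n\|_\infty|\theta|\,\|\kappa'\|_1\le K(\log n)^{3/2}\|\alpha_n\|_\infty.$$

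If $k\ge n$, then $\tau=32n^{-1/2}$. Represent $B$ in the usual way by a two-sided Brownian motion $W$, and let $\tau^{1/2}O_j$ be the oscillation of $W$ on $[j\tau,(j+1)\tau]$. For $|t|\le\tau$ and $j=\lfloor u/\tau\rfloor$,
$$|\alpha_n(u+t)-\alpha_n(u)|\le2\|\alpha_n-B\|_\infty+\tau|W(\tfrac12)-W(-\tfrac12)|+\tau^{1/2}(O_{j-1}+O_j+O_{j+1}).$$
The law of $\xi/L$ is a mixture of uniform laws on symmetric intervals. So, for every $L$, the $\xi$-average of the last term at $u=\xi/L$ is at most $K\tau^{1/2}O^*$, where
$$O^*=\sup_{l\ge1}\frac1{2l}\sum_{-l\le j<l}O_j.$$
The $O_j$ are i.i.d. with a fixed square integrable law. Doob's inequality for reverse martingales gives $E(O^*)^2\le K$, and (4.5) follows.

Given the $U_i$ and $B$, use the coupling of Lemma 4.1 independently for each $k$ if $D\le n^{1/2}$, and the independent coupling otherwise. The construction is measurable in the conditioning variables. It produces $g_k$ which are i.i.d. standard normal and independent of $B$. Outside an event of probability at most
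$$\mathbb P[D>n^{1/2}]+4n\cdot n^{-4}+4\sum_{k\ge n}k^{-4}\le Kn^{-1/2},$$
(4.3) and (4.4) give
$$\|\nu_n-G_P\|\le\|\alpha_n-B\|_\infty+n^{-1/2}(D+2).$$
The right side has mean $O(n^{-1/4})$. In particular $\|\nu_n\|$ is bounded in probability, hence in $L^2$. By the Cauchy–Schwarz inequality, the exceptional event also contributes $O(n^{-1/4})$.

(ii) Glue these couplings along a single copy of $G_P$. Every subsequence has a further subsequence along which $\|\nu_n-G_P\|\to0$ a.s. Now apply dominated convergence to $\varphi(\nu_n)$.

(iii) Divide the indices into consecutive blocks of lengths $l^4$, $l\ge1$. Couple the block sums independently by (i), and generate the summands from their regular conditional laws. The error $\Delta_l$ for block $l$ has $E\|\Delta_l\|\le Kl$. Thus $\sum l^{-5/2}\|\Delta_l\|<\infty$ a.s., and Kronecker's lemma gives $\sum_{j\le l}\|\Delta_j\|=o(l^{5/2})$.

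By Doob's inequality, the largest norm of a partial sum within block $l$, empirical or Gaussian, has fourth moment at most $Kl^8$. By the Borel–Cantelli lemma it is eventually below $l^{7/3}$. The first $l$ blocks contain about $l^5/5$ indices, so (iii) follows.

(iv) We have $P(C_k\triangle C_\infty)\to0$. But by (4.4), $G_P(C_k)$ has upper and lower limits $B(0)\pm\sqrt2$, so the class is not pregaussian. For an independent copy $G_P'$, the upper and lower limits of $(G_P-G_P')(C_k)$ differ by 4. Hence $\|G_P-G_P'\|\ge2$ a.s. Every ball of radius $\frac12$ is therefore null, and so is every separable set. □

**PROOF OF THEOREM 2.3.** Only necessity remains. The normalization says that $\int p(1-p)\,ds=1$, so $L_k\sigma_k^2\to1$. Put
$$M_l(z)=\max_{e^l\le k<e^{l+1}}z(C_k)-z(C_\infty).$$
By (4.4), $M_l(\pm G_P)\to\sqrt2$ a.s. Apply wide-sense convergence to $1\wedge\sup_{l\ge l_0}|M_l(\pm z)-\sqrt2|$ and let $l_0\to\infty$. For each $\lambda>0$, with $l=\lfloor\lambda n^{1/2}\rfloor$, we obtain
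$$M_l(\pm\nu_n)\to\sqrt2\quad\text{in probability}.\tag{4.7}$$

From now on $k$ ranges over this block, and $a_n=n/l$. Let $\tilde S_k$ be $S_k$ minus its conditional mean. By (4.3), (4.7) and the asymptotic equicontinuity of $\alpha_n$,
$$\max_k(\pm\tilde S_k)/a_n\to\sqrt2\lambda\quad\text{in probability}.\tag{4.8}$$

Put $\psi_\theta(s)=\log(1-p(s)+p(s)e^\theta)-\theta p(s)$. This function has bounded variation and is bounded by a multiple of $p(1-p)$. The conditional cumulant generating function of $\tilde S_k$ is
$$\sum_i\psi_\theta(LU_i)=\frac nL\int_{-L/2}^{L/2}\psi_\theta\,ds-n^{1/2}\int\alpha_n(s/L)\,d\psi_\theta(s).$$
The finite signed measure $d\psi_\theta$ has total mass zero, so the last integral tends to zero in probability, uniformly in $k$. After division by $a_n$, the expression therefore converges to the finite smooth function $\Lambda(\theta)=\int\psi_\theta\,ds$. Along a subsequence the convergence holds a.s. for rational $\theta$, and then for all $\theta$ by convexity.

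The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) now applies conditionally, along every choice of $k=k_n$ in the block. It gives a large deviation principle for $\tilde S_k/a_n$ with speed $a_n$ and rate function the Legendre transform $\Lambda^*$.

The block contains $\exp((\lambda^2+o(1))a_n)$ conditionally independent variables. Thus (4.8) requires $\Lambda^*(x)\le\lambda^2$ for $|x|<\sqrt2\lambda$, and $\Lambda^*(x)\ge\lambda^2$ for $|x|>\sqrt2\lambda$. Since $\lambda$ is arbitrary, $\Lambda^*(x)=x^2/2$, and so $\Lambda(\theta)=\theta^2/2$.

On $\{0<p<1\}$ put $y(s)=\log((1-p(s))/p(s))$, and let $\mu$ be the image of Lebesgue measure under $y$. Differentiating twice gives $\mu*\kappa=\Lambda''\equiv1$. In particular, the $\mu$-measures of unit intervals are bounded.

Convolve the difference between $\mu$ and Lebesgue measure with any continuous function of compact support. The result is a bounded function $h$ with $h*\kappa=0$. The Fourier transform of $\kappa$ is $\pi t/\sinh\pi t$, which never vanishes, so $h=0$ by Wiener's Tauberian theorem. Hence $\mu$ is Lebesgue measure. As $y$ is nondecreasing, it is a translation, and $E\xi=0$ gives $y(s)=s$. □

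## 5. Proof of the lower bound

We first outline the proof of Theorem 2.2. If (2.1) holds and $\mathscr C$ is not Donsker, there are families of differences $1_C-1_D$, of arbitrarily small variance, over which the maximum of $G_P$ is positive and nearly constant. We find a subfamily which keeps a fixed fraction of this maximum and meets few observations outside a set $A$ of probability $O(n^{-1/2})$. Raising the sampling intensity on $A$ by a factor $1+n^{-1/4}$ is a contiguous change of law. Yet it raises the maximal sum by order $n^{1/4}$, which (2.1) forbids.

To find the subfamily we measure Gaussian width by mutual information. Fix a finite class $\mathscr H$ of functions with variances at most $\delta^2$. Write $G_P(f)=\langle v_f,Z\rangle$, where $Z$ is a standard normal vector and $|v_f|\le\delta$. Given a law $\mu$ on $\mathscr H$, let $f$ have law $\mu$, independently of $Z$, and put
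$$Y_t=tv_f+Z,\qquad I_\mu(t)=I(f;Y_t),\qquad J(\mu)=\int_0^\infty I_\mu(t)\,t^{-2}dt.$$
We have
$$I_\mu(t)\le\min(t^2\delta^2/2,\log|\mathscr H|),\qquad\int_0^\infty\min(a,bt^2)\,t^{-2}dt=2(ab)^{1/2}.\tag{5.1}$$
So $J$ is finite and continuous. For nonempty $V\subset\mathscr H$ define
$$w(V)=E\max_{f\in V}G_P(f),\qquad\operatorname{cap}(V)=\max\{J(\mu):\mu(V)=1\},$$
and let $\operatorname{cap}(\emptyset)=-\infty$.

Part (i) of the next lemma is a known information-theoretic form of the majorizing measure theorem; see Liu (2025) and, for the least squares argument, Zadik (2026). Its other half uses chaining with mutual information, as in Asadi, Abbe and Verdú (2018). We include a proof.

**LEMMA 5.1.** (i) *$w(V)/8\le\operatorname{cap}(V)\le2w(V)$.*

(ii) *Let $(\zeta,f)$ be independent of $Z$, and let $\mu_\zeta$ be the law of $f$ given $\zeta$. Then*
$$J(\mu)-EJ(\mu_\zeta)=\int_0^\infty I(\zeta;Y_t)\,t^{-2}dt.$$
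*This is at most $2\delta$ if $\zeta$ takes two values. In particular $J$ is concave, and*
$$\operatorname{cap}(V\cup V')\le\max(\operatorname{cap}V,\operatorname{cap}V')+2\delta.\tag{5.2}$$

**PROOF.** Part (ii) follows from the chain rule for mutual information and (5.1).

For (i), let $e(t)=E|v_f-E(v_f\mid Y_t)|^2$, which is nonincreasing in $t$. The identity $I_\mu'(t)=te(t)$ of Guo, Shamai and Verdú (2005) gives
$$J(\mu)=\int_0^\infty e(t)\,dt,\qquad e(t)\le2I_\mu(t)/t^2.$$

Suppose $\mu(V)=1$, and let $\hat g_t$ minimize $|Y_t-tv_g|$ over $g\in V$. Then $\hat g_t$ attains
$$\phi(t)=\max_{g\in V}\big(\langle v_g-v_f,Z\rangle-t|v_g-v_f|^2/2\big).$$
The function $\phi$ is piecewise linear, vanishes for large $t$, and has derivative $-|v_{\hat g_t}-v_f|^2/2$ a.e. Hence $\int e\le2E\phi(0)=2w(V)$.

Conversely, let $f$ maximize $\langle v_f,Z'\rangle$ over $V$, where $Z'$ is standard normal, and let $\mu$ be its law. Realize $Y_t$ as $tv_f+W(t^2)/t$ for an independent Brownian motion $W$. Then $Y_t$ is sufficient for $f$ in $(Y_s)_{s\le t}$. So $m_l=E(v_f\mid Y_{2^l})$, $l\in\mathbb Z$, is a martingale running from $Ev_f$ to $v_f$.

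A law with mean $x$ has relative entropy at least $|x|^2/2$ with respect to the standard normal law. Thus $E|E(Z'\mid Y_t)|^2\le2I(Z';Y_t)\le2I_\mu(t)$, and
$$w(V)=\sum_lE\langle Z',m_{l+1}-m_l\rangle\le\sum_l\big(2I_\mu(2^{l+1})e(2^l)\big)^{1/2}\le\sum_l2^{1-l}I_\mu(2^{l+1})\le8J(\mu).\quad□$$

For a countable class $\mathscr C$ of sets put
$$\beta=\lim_{\delta\to0}E\sup\{G_P(C)-G_P(D):C,D\in\mathscr C,\ P(C\triangle D)\le\delta^2\}.$$

**PROPOSITION 5.2.** *Suppose $\sup_nE\|\nu_n\|<\infty$ and $0<\beta<\infty$. For each $\varepsilon\in(0,1]$ there is $M<\infty$ with the following property. For all large $n$ there are a measurable set $A$ and a finite class $V'$ of functions $1_C-1_D$, with $C,D\in\mathscr C$ and $P(C\triangle D)\le n^{-4}$, such that*
$$\beta/80\le w(V')\le2\beta,\qquad P(A)\le Mn^{-1/2},$$
*and*
$$\mathbb P\Big[\max_{f\in V'}\sum_{i\le2n}|f(X_i)|1_{A^c}(X_i)>\varepsilon n^{1/2}\Big]\le1/n.\tag{5.3}$$

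**PROOF.** Let $\delta=n^{-2}$, and choose a finite class $\mathscr H$ of such differences with $\beta/2\le w(\mathscr H)\le2\beta$. Then $\beta/16\le\operatorname{cap}(\mathscr H)\le4\beta$. Symmetrization and the contraction principle give a constant $K$, depending only on $\sup_NE\|\nu_N\|$, such that
$$E\max_{f\in\mathscr H}\sum_{i\le N}|f(X_i)|\le KN^{1/2}\quad\text{for }N\le n.\tag{5.4}$$
We may take $K\ge1$. Put $a=\varepsilon n^{1/2}$ and $\eta=8\beta/a$. For $V\subset\mathscr H$ define
$$V_x=\{f\in V:f(x)\ne0\},\qquad A(V)=\{x:\operatorname{cap}(V_x)>\operatorname{cap}(V)-\eta\}.$$

*Step 1: the set $A$.* Let $r=\lfloor a/256\rfloor$ and $N=\lfloor r^2/(9K^2)\rfloor$. We claim that some $V$ satisfies
$$\operatorname{cap}(V)\ge\beta/32,\qquad P(A(V))\le2r/N.\tag{5.5}$$
The argument is a greedy one, in the spirit of Kleitman and Winston (1982).

Suppose there is no such $V$. Start from $V=\mathscr H$, read the observations in order, and replace $V$ by $V_{X_i}$ whenever $X_i\in A(V)$. Since $r\eta\le\beta/32$, the capacity stays at least $\beta/32$ through $r$ replacements. The expected number of observations needed for these replacements is therefore at most $N/2$.

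So with probability at least $\frac12$, some $f\in\mathscr H$ is nonzero at $r$ of the first $N$ observations. But (5.4) bounds that probability by $\frac13$. This proves the claim.

Fix $V$ as in (5.5) and let $A=A(V)$. Then $P(A)\le Mn^{-1/2}$, with $M$ depending only on $K$ and $\varepsilon$.

*Step 2: an information bound.* Let $s=2n$. Call a law $\mu$ on $V$ *planted* if it is the law of $f$ for some random element $(x_1,\dots,x_s,f)$ such that

- the law of $x=(x_1,\dots,x_s)$ has density at most $n$ with respect to $P^s$, and
- the indicators $b_i=|f(x_i)|1_{A^c}(x_i)$ satisfy $\sum b_i>a$ a.s.

The planted laws form a convex set. We show that, for large $n$, each of them satisfies
$$J(\mu)\le\operatorname{cap}(V)-3\beta/s.\tag{5.6}$$

Relative entropy with respect to a product measure dominates the sum of the marginal relative entropies. Applied to the law of $x$ given $Y_t$, this yields
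$$\sum_iI(x_i;Y_t)\le I(x;Y_t)+\log n\le I_\mu(t)+\log n.$$
The left side is also at most $st^2\delta^2/2$. By (5.1),
$$\sum_i\int_0^\infty I(x_i;Y_t)\,t^{-2}dt\le4\beta+\delta(2s\log n)^{1/2}.$$

When $b_i=1$, the law of $f$ given $(x_i,b_i)$ is carried by $V_{x_i}$, and $x_i\notin A$. Hence $J(\mu_{x_i,b_i})\le\operatorname{cap}(V)-\eta b_i$ a.s. Two applications of Lemma 5.1(ii) give
$$\eta Eb_i\le\operatorname{cap}(V)-J(\mu)+\int_0^\infty I(x_i;Y_t)\,t^{-2}dt+2\delta.$$
Summing over $i$, we obtain $8\beta\le s(\operatorname{cap}(V)-J(\mu))+4\beta+o(1)$, uniformly in $\mu$. This proves (5.6).

*Step 3: the class $V'$.* If there are no planted laws, take $V'=V$. Otherwise put $y_0=\operatorname{cap}(V)-2\beta/s$, and let $\mathscr M$ be the closure of the set of planted laws.

By (5.6), the compact convex set $\mathscr M\times\{y_0\}$ is disjoint from the closed convex set $\{(\mu,y):\mu(V)=1,\ y\le J(\mu)\}$. A strictly separating hyperplane cannot be vertical, because both sets have points over $\mathscr M$. So there is a function $j$ on $V$ with
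$$J(\mu)\le\mu(j)\ \text{ for all laws }\mu\text{ on }V,\qquad\mu(j)\le y_0\ \text{ for }\mu\in\mathscr M.$$
Let $V'=\{f\in V:j(f)>y_0\}$. Then $\operatorname{cap}(V\setminus V')\le y_0<\operatorname{cap}(V)-2\delta$ for large $n$. By (5.2), $\operatorname{cap}(V')\ge\operatorname{cap}(V)-2\delta$.

In either case $\operatorname{cap}(V')\ge\beta/40$, so $w(V')\ge\beta/80$, and $V'$ carries no planted law. If (5.3) failed, conditioning on the event there and selecting a maximizing $f$ would produce one. □

The final argument follows the perturbation method for fluctuation lower bounds; compare Chatterjee (2019).

**PROOF OF THEOREM 2.2.** By (2.1), $G_P$ is a.s. bounded and $\sup_nE\|\nu_n\|<\infty$. Thus $\beta<\infty$, and $\mathscr C$ is totally bounded in $L^2(P)$. If $\beta=0$, then (2.1) gives asymptotic equicontinuity, and $\mathscr C$ is $P$-Donsker.

Suppose $\beta>0$. Apply Proposition 5.2 with $\varepsilon=\min(1,\beta/1280)$, and write $w=w(V')$. For a finite point configuration $\Pi$, counted with multiplicity, let
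$$\Phi(\Pi)=\max_{f\in V'}\sum_{x\in\Pi}f(x).$$
On $V'$ we have $|P(f)|\le n^{-4}$, and the maximum of $G_P$ has variance at most $n^{-4}$. So (2.1) gives
$$\Phi(X_1,\dots,X_N)=wN^{1/2}+o_P(n^{1/4}),\tag{5.7}$$
with probability bounds uniform in $n/2\le N\le2n$.

Put $m=n^{3/4}$. Let $\Pi_0,\Pi_1,\Pi_2$ be Poisson processes with respective intensities
$$nP,\qquad nP+mP(\cdot\cap A),\qquad(n+m)P.$$
The square root of a Poisson variable differs from the square root of its mean by $O_P(1)$. Hence (5.7) yields
$$\Phi(\Pi_0)=wn^{1/2}+o_P(n^{1/4}),\qquad\Phi(\Pi_2)=wn^{1/2}+\tfrac12wn^{1/4}+o_P(n^{1/4}).\tag{5.8}$$

We can obtain $\Pi_1$ from $\Pi_2$ by deleting each point outside $A$ independently with probability $m/(n+m)$. By (5.3), with probability tending to 1 a maximizer for $\Pi_2$ is nonzero at no more than $\varepsilon n^{1/2}$ points outside $A$. The expected number of these which are deleted is at most $\varepsilon n^{1/4}\le wn^{1/4}/16$.

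Let $E_n=[\Phi>wn^{1/2}+\frac14wn^{1/4}]$. Markov's inequality and (5.8) show that
$$\mathbb P[\Pi_1\in E_n]\ge\tfrac12-o(1),\qquad\mathbb P[\Pi_0\in E_n]\to0.$$
However, the likelihood ratio of $\Pi_1$ with respect to $\Pi_0$ has second moment $\exp(m^2P(A)/n)\le e^M$. Therefore
$$\mathbb P[\Pi_1\in E_n]^2\le e^M\,\mathbb P[\Pi_0\in E_n],$$
a contradiction. □

## 6. Proofs for weighted processes

We use a theorem of van Handel (2013). For a countable uniformly bounded class of Borel functions on a Polish space, the following are equivalent:

- the class is universal Glivenko–Cantelli;
- it is totally bounded in $L^1(P)$ for every $P$;
- its $L^1(P)$ bracketing numbers are finite for every $P$;
- it contains no Boolean $\sigma$-independent sequence.

A sequence of sets $(D_k)$ is Boolean $\sigma$-independent when $x\mapsto(1_{D_k}(x))_k$ maps onto $\{0,1\}^{\mathbb N}$.

**PROOF OF THEOREM 3.1.** Since $G_P$ is bounded, $\mathscr F$ is $\rho_P$-totally bounded. The means $P(f)$ are also bounded. To see this, take $\varepsilon=\frac12$ in (3.1). For each cell there is a point $x$ at which its oscillation is at most $\frac12$ and $\sup_f|f(x)-P(f)|<\infty$.

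We can therefore choose refining finite partitions $\mathscr P_l$ whose cells satisfy (3.1) with $\varepsilon=1/l$, have $\rho_P$-diameter at most $1/l$, and have means within $1/l$ of each other. Let $w_l$ be the largest value of $E\sup_{\mathscr G}G_P$ over $\mathscr G\in\mathscr P_l$. This sequence is nonincreasing.

Suppose $\lim w_l=c>0$. König's lemma gives nested cells $\mathscr G_l\in\mathscr P_l$ with $E\sup_{\mathscr G_l}G_P\ge c$. The functional
$$\omega(z)=\lim_l\sup_{f,g\in\mathscr G_l}(z(f)-z(g))$$
is measurable and Lipschitz. By the choice of the partitions, $\omega(\nu_n)=0$ a.s. for each $n$. But $E\omega(G_P)\ge2c$ by dominated convergence. The test function $1\wedge\omega$ then contradicts wide-sense convergence. Hence $w_l\to0$.

Expand $G_P$ in an orthonormal basis, and let $G^{(d)}$ be the remainder after $d$ terms. By total boundedness, the variances of $G^{(d)}(f)$ tend to zero uniformly in $f$. The oscillation of $G^{(d)}$ over a cell of $\mathscr P_l$ has mean at most $2w_l$, by Jensen's inequality. Its variance tends to zero, by Gaussian concentration. As there are finitely many cells, $\limsup_dE\|G^{(d)}\|\le2w_l$ for every $l$.

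Thus $G_P$ is a.s. a uniform limit of $\rho_P$-Lipschitz functions, and $\mathscr F$ is pregaussian. Wide-sense convergence, applied to truncated moduli of continuity, now gives asymptotic equicontinuity.

For the last assertion, truncate the class at a level which its envelope exceeds with probability less than $\varepsilon/2$. The truncated class is a bounded VC graph class, so it has finite bracketing numbers. Brackets of $L^1$ size less than $\varepsilon^2/2$ give (3.1). □

**PROOF OF COROLLARY 3.2.** Assume (i) and wide-sense convergence. When $P(C)>\frac12$, replace $1_C/q(C)$ by $-1_{C^c}/q(C)$. This changes neither $\nu_n$ nor $G_P$. Now $|f|\le2|f-P(f)|$, so the envelope $F$ is finite a.s.

Choose $M$ with $P[F>M]<\varepsilon/2$. The functions with $1/q(C)>M$ vanish on $[F\le M]$, and we put them in one cell. Partition the others according to whether $P(C)>\frac12$, by the value of $1/q(C)$ to within $\varepsilon$, and by brackets for $\mathscr C$ of probability less than $\varepsilon/2$. This verifies (3.1), so Theorem 3.1 gives (ii).

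If (i) fails, $\mathscr C$ contains a Boolean $\sigma$-independent sequence, which we index as $(D_k)_{3\le k\le\infty}$. By measurable selection, every Borel law on the space of zero–one sequences is the law of $(1_{D_k})_k$ under some $P$. Choose the law of $(1_{C_k})_k$ in Theorem 2.1. Then (ii) fails for $\mathscr D=\{D_k\}$ and $q\equiv1$. □
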